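\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cn}{\mathcal{C}_\nu}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wn}[1]{\|#1\|_{(\nu)}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Sharp error bounds for finite sections of the optimal causal filter under short memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case $L_1$-distance between the coefficients of the optimal causal filter and those of its finite section, together with two related mean squared errors. The bounds hold for each square-summable target filter and each sample size. The worst case is over a ball of short memory processes whose cepstral coefficients are summable against an unbounded weight. For a positive spectral density, the condition $\sum_k |k|^\alpha|\gamma(k)|<\infty$ guarantees $L_1$-convergence for all square-summable filters if and only if $\alpha\ge1/2$, and the error term $o(n^{1-\alpha})$ known for $\alpha\ge1$ improves to $o(n^{-\alpha})$. For ideal frequency-selective filters the critical weight is $\sqrt{\log k}$. We construct one process with summable autocovariances and an almost flat spectrum for which the $L_1$-distance is unbounded for every nontrivial filter of this kind. Lastly, for $2<p\le\infty$, we characterize by a Besov condition the purely nondeterministic processes for which the tail sum in Baxter's inequality can be replaced, for all filters, by an $\ell_p$-norm.
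\end{abstract}

\section{Introduction}

Let $\{X_t\}_{t\in\Z}$ be a real, centered, second-order stationary process with autocovariance function $\gamma$ and spectral density $f$. Filter coefficients $h=\{h_k\}_{k\in\Z}$ define the target $Y_n=\sum_{k\in\Z}h_kX_{n-k}$. Its best linear predictors from $\{X_t\}_{t\le n}$ and from $X_1,\dots,X_n$ are
\[
\widehat Y_n=\sum_{k=1}^\infty\hat h_kX_{n+1-k}
\quad\text{and}\quad
\widehat Y_n^{(n)}=\sum_{k=1}^n\hat h_{k,n}X_{n+1-k}.
\]
The sequence $\{\hat h_k\}$ is the \textit{optimal causal filter} and $\{\hat h_{k,n}\}$ is its \textit{finite section}. This setting covers multistep forecasting and the real-time extraction of a frequency band \citep{CF03,WM16}. With $\widetilde Y_n^{(n)}=\sum_{k=1}^n\hat h_kX_{n+1-k}$ and $\|\cdot\|_V$ the root mean square norm, \citet{Y24} studied the three errors
\[
D_n=\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|,\quad
\widetilde\sigma_n=\|\widehat Y_n^{(n)}-\widetilde Y_n^{(n)}\|_V,\quad
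\sigma_n=\|\widehat Y_n^{(n)}-\widehat Y_n\|_V .
\]
When $f>0$ and $\sum_k(1+|k|)^\alpha|\gamma(k)|<\infty$, Theorem 3.2 of that article gives
\begin{align}
D_n&=o(n^{-\alpha})+O\Big(\sum_{k\ge n}|h_k|\Big)&&\text{if } h\in\ell_1,\ \alpha\ge0,\label{eq:Y1}\\
D_n&=o(n^{1-\alpha})+O\Big(\sup_{k\ge n}|h_k|\Big)&&\text{if } h\in\ell_2,\ \alpha\ge1.\label{eq:Y2}
\end{align}
The coefficients of an ideal frequency-selective filter decay like $1/|k|$, so only (\ref{eq:Y2}) applies to them. Compared with (\ref{eq:Y1}), it requires one more moment of $\gamma$ and loses one power of $n$. We therefore ask:
\begin{center}
\textit{For a given filter, which decay of $\gamma$ forces $D_n\to0$, and at what rate?}
\end{center}

\subsection{Literature review and contributions}

\noindent\textbf{Matching bounds for each filter:}
Under short memory, \citet{B62,B63} proved that $D_n\le C\sum_{k>n}|\hat h_k|$. Multistep versions are due to \citet{F91} and \citet{Y24}, and \citet{I23} treated block Toeplitz systems with a summable right-hand side. \citet{SY23} allowed a square-summable right-hand side when $\alpha>1$, for a different, autoregressive approximation. Their bound also loses one power. For long memory, whose rates we do not study, see \citet{IK06}, \citet{IY23} and \citet{Y24}.

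For each $h\in\ell_2$ we give explicit quantities that have the same order as the worst-case values of $D_n$, $\widetilde\sigma_n$ and $\sigma_n$ over weighted balls of short memory processes (Theorem \ref{thm:worst}). No smaller rate holds for a generic process (Theorem \ref{thm:single}). We are not aware of earlier matching lower bounds for general filters. In particular, the term $o(n^{-\alpha})$ in (\ref{eq:Y1}) is optimal for every filter that involves the future, but the loss of one power in (\ref{eq:Y2}) is unnecessary. The exact threshold for convergence for all $h\in\ell_2$ is $\alpha=1/2$. It drops to $\alpha=1/4$ for filters that involve only finitely many past values (Corollary \ref{cor:rates}).

\medskip
\noindent\textbf{Frequency-selective filters:}
For a nontrivial ideal filter, summable autocovariances and $f>0$ do not imply $D_n\to0$. The sharp moment condition is $\sum_{k\ge2}|\gamma(k)|\sqrt{\log k}<\infty$. For $\alpha>0$, the worst-case rate is $n^{-\min(\alpha,1)}$. Apart from white noise, no process with summable autocovariances and $f>0$ achieves $o(1/n)$ (Theorem \ref{thm:ideal}).

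\medskip
\noindent\textbf{Baxter's inequality with an $\ell_p$ tail:}
We also fix the process and vary the filter. For $2<p\le\infty$ and $1/p+1/q=1$, a purely nondeterministic process satisfies Baxter's inequality with the $\ell_p$-norm of the tail exactly when $f$ is bounded away from zero and lies in the Besov class $B^{1/q}_{\infty,q}$ (Theorem \ref{thm:Bp}). For $p=\infty$ this identifies the processes for which the supremum in (\ref{eq:Y2}) is valid, and a reverse inequality holds (Theorem \ref{thm:reverse}). For $p=2$ our exact criterion is the boundedness of a Hankel matrix. The necessary and the sufficient Besov conditions that we derive from it do not coincide.

\medskip
Three classical tools are used. The stability of finite sections goes back to \citet{B63} and \citet{GF74}. The lower bounds use the two-constants theorem of potential theory. The case $p=\infty$ of our criterion for Hankel matrices is due to \citet{P82}.

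\subsection{Organization}
Section \ref{sec:prelim} fixes the notation and derives an equation for the error. The main results are in Section \ref{sec:main}. Section \ref{sec:baxter} treats the strengthened and the reverse Baxter's inequalities. The main results are proved in Section \ref{sec:proofs}, and Section \ref{sec:multi} extends the $L_1$ criterion to vector processes. Appendix \ref{app} contains three technical lemmas.

\section{Preliminaries}\label{sec:prelim}

Intervals of indices consist of integers. We write $\|x\|_r$ for the $\ell_r$-norm of a sequence, and $\|x\|_{r,I}$ for the norm of its restriction to $I$. The relation $A\asymp B$ means that $C^{-1}B\le A\le CB$ for a positive constant $C$. The projection onto the closed span of $\{X_t:t\in I\}$ is denoted by $P_I$.

All univariate processes are purely nondeterministic and are scaled to have innovation variance one. Thus $f(e^{i\omega})=|\Psi(e^{i\omega})|^2$, where
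\[
\Psi(z)=1+\sum_{j\ge1}\psi_jz^j,\qquad \Phi(z)=\Psi(z)^{-1}=1-\sum_{j\ge1}\phi_jz^j
\]
generate the MA and AR coefficients. We set $\psi_0=1$ and $\phi_0=-1$.

A \textit{weight} is a nondecreasing function $\nu$ on $\{0,1,\dots\}$ with $\nu(0)=1$ and $\nu(j+k)\le\nu(j)\nu(k)$. Examples are $(1+j)^\alpha$ and $\{\log(e+j)\}^\alpha$ for $\alpha\ge0$. Put $\wn{a}=\sum_j\nu(j)|a_j|$. The power series with $\wn{a}<\infty$ form a commutative Banach algebra.

\begin{assumption}[Short memory]
The MA and AR coefficients satisfy
\begin{equation}\tag{SM$_\nu$}
\wn{\psi}+\wn{\phi}<\infty .
\end{equation}
\end{assumption}

For $\nu(j)=(1+j)^\alpha$ this is the condition (SM$_\alpha$) of \citet{Y24}, and we keep that name. If $\nu(j)^{1/j}\to1$, the Wiener--L\'evy theorem shows that (SM$_\nu$) is equivalent to $f>0$ together with $\sum_{k\ge0}\nu(k)|\gamma(k)|<\infty$.

We index processes by their \textit{cepstral coefficients} $c=\{c_j\}_{j\ge1}$, defined by $\Psi(z)=\exp(\sum_jc_jz^j)$. Let $\Cn$ be the Banach space of real sequences with $\wn{c}<\infty$. Then (SM$_\nu$) holds if and only if $c\in\Cn$, and
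\begin{equation}\label{eq:exp}
\wn{\psi},\ \wn{\phi}\le\exp\wn{c}.
\end{equation}
The ``if'' part and (\ref{eq:exp}) follow from the exponential series. Conversely, under (SM$_\nu$), the functions $\Psi(sz)$, $0\le s\le1$, form a path of invertible elements from $1$ to $\Psi$. In a commutative Banach algebra, the endpoint of such a path is an exponential \citep[Chapter 10]{R91}.

Under (SM$_0$), every $h\in\ell_2$ defines a target, because
\begin{equation}\label{eq:riesz}
\|\phi\|_1^{-1}\|x\|_2\le\Big\|\sum_tx_tX_t\Big\|_V\le\|\psi\|_1\|x\|_2 .
\end{equation}
Let $T_n=(\gamma(s-t))_{1\le s,t\le n}$, and let $\Delta_n$ be the vector with entries $\Delta_{n,t}=\hat h_{n+1-t,n}-\hat h_{n+1-t}$, $1\le t\le n$. Thus $D_n=\|\Delta_n\|_1$.

\begin{prop}\label{prop:eq}
Assume (SM$_0$) and $h\in\ell_2$. Put $g_i=\sum_{\ell\ge0}\psi_\ell h_{-i-\ell}$ for $i\ge1$, and $g_i=0$ for $i\le0$. Then
\begin{gather}
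\hat h_k=h_{k-1}+\sum_{j\ge k}\phi_jg_{j-k+1},\qquad k\in\N,\label{eq:hhat}\\
T_n\Delta_n=b_n,\quad\text{where}\quad b_{n,t}=\sum_{J\ge t}\gamma(J)\hat h_{n+J+1-t},\quad 1\le t\le n.\label{eq:error}
\end{gather}
Consequently $b_n=b_n^++b_n^-$, where
\begin{equation}\label{eq:bpm}
b^+_{n,t}=\sum_{J\ge t}\gamma(J)h_{n+J-t},\qquad
b^-_{n,t}=\sum_{J\ge t}\sum_{j>n}\gamma(J)\phi_jg_{j-n-J+t}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mspe}
\frac{\|\Delta_n\|_2}{\|\phi\|_1}\le\widetilde\sigma_n\le\|\psi\|_1\|\Delta_n\|_2,\qquad
\frac{\|\hat h\|_{2,(n,\infty)}}{\|\phi\|_1}\le\sigma_n\le\|\psi\|_1\|\hat h\|_{2,(n,\infty)}.
\end{equation}
\end{prop}
\pf The $m$-step predictor coefficients are $\phi_k^m=\sum_{\ell<m}\psi_\ell\phi_{k+m-1-\ell}$. For finitely supported $h$, we have $\hat h_k=h_{k-1}+\sum_{m\ge1}h_{-m}\phi_k^m$ \citep[Theorem 3.1]{Y24}, which is (\ref{eq:hhat}). Both sides of (\ref{eq:hhat}) are continuous in $h\in\ell_2$.

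Since $\widehat Y_n^{(n)}=P_{[1,n]}\widehat Y_n$,
\[
\sum_{t=1}^n\Delta_{n,t}X_t=\widehat Y_n^{(n)}-\widetilde Y_n^{(n)}=P_{[1,n]}\sum_{m\ge1}\hat h_{n+m}X_{1-m}.
\]
Taking covariances with $X_1,\dots,X_n$ gives (\ref{eq:error}). The bounds (\ref{eq:mspe}) follow from (\ref{eq:riesz}) and $\sigma_n\le\|\widehat Y_n-\widetilde Y_n^{(n)}\|_V$. \qed

\section{Main results}\label{sec:main}

The rates are given by weighted norms of $h$ on windows. For $r\in\{1,2\}$ let
\begin{align*}
M_{n,r}^+&=\sup_{J\ge1}\frac{\|h\|_{r,[\max(n,J),\,n+J-1]}}{\nu(J)},&
M_{n,r}^-&=\sup_{1\le L\le n}\ \sup_{m\ge L}\frac{\|h\|_{r,[-m,\,-m+L-1]}}{\nu(L)\,\nu(n+m)},\\
S_n^+&=\|h\|_{2,[n,\infty)},&
S_n^-&=\sup_{m\ge1}\frac{\|h\|_{2,[-m,-1]}}{\nu(n+m)}.
\end{align*}
Put $M_{n,r}=M_{n,r}^++M_{n,r}^-$ and $S_n=S_n^++S_n^-$. These are finite for $h\in\ell_2$. The terms marked $+$ involve the coefficients of the unobserved past, and those marked $-$ involve the coefficients of the future. Below, $(E_n,Q_n)$ stands for any one of the pairs
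\[
(D_n,M_{n,1}),\qquad(\widetilde\sigma_n,M_{n,2}),\qquad(\sigma_n,S_n),
\]
and $Q_n^\pm$ are the two parts of $Q_n$.

\begin{theorem}[Worst-case errors]\label{thm:worst}
Let $\nu$ be a weight and $R>0$. Suppose that $\nu$ is unbounded or that $R\le1/4$. Then
\[
\sup_{\wn{c}\le R}E_n\asymp Q_n,\qquad h\in\ell_2,\quad n\in\N,
\]
with constants that depend only on $\nu$ and $R$. The lower bound holds for all $\nu$ and $R$.
\end{theorem}

The worst process in Theorem \ref{thm:worst} may change with $n$. The next theorem concerns a fixed process.

\begin{theorem}[Errors for a fixed process]\label{thm:single}
Let $\nu$ be a weight and $h\in\ell_2$.
\begin{itemize}
\item[(i)] Under (SM$_\nu$), there is a constant $C$, independent of $h$ and $n$, such that
\[
E_n\le C\Big(Q_n^++Q_n^-\sum_{j>n}\nu(j)|\phi_j|\Big).
\]
\item[(ii)] Let $\rho_n>0$ satisfy $\limsup_nQ_n/\rho_n=\infty$. Then the set of $c$ for which $\limsup_nE_n/\rho_n=\infty$ is a dense $G_\delta$ subset of $\Cn$.
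\item[(iii)] $D_n\to0$ for every process satisfying (SM$_\nu$) if and only if $\sup_nM_{n,1}<\infty$.
\end{itemize}
\end{theorem}

For polynomial weights we obtain the following comparison with (\ref{eq:Y1}) and (\ref{eq:Y2}).

\begin{corollary}\label{cor:rates}
Let $\alpha\ge0$ and $\theta=\max(1/2-\alpha,0)$.
\begin{itemize}
\item[(i)] Under (SM$_\alpha$), for every $h\in\ell_2$,
\[
D_n=o(n^{\theta-\alpha})+O\big(n^\theta\|h\|_{2,[n,\infty)}\big),\qquad
\sigma_n=o(n^{-\alpha})+O\big(\|h\|_{2,[n,\infty)}\big).
\]
Moreover, $D_n=o(n^{-\alpha})+O(\sup_{k\ge n}|h_k|)$ if $\alpha\ge1$, and $\widetilde\sigma_n$ obeys the same bound if $\alpha\ge1/2$.
\item[(ii)] Suppose $h\in\ell_2$, $h_k\ne0$ for some $k<0$, and $0<\rho_n=o(n^{-\alpha})$. Then for some process satisfying (SM$_\alpha$), none of $D_n$, $\widetilde\sigma_n$, $\sigma_n$ is $O(\rho_n)$.
\item[(iii)] $D_n\to0$ for all $h\in\ell_2$ and all processes satisfying (SM$_\alpha$) if and only if $\alpha\ge1/2$. If we admit only those $h\in\ell_2$ that vanish for all large positive $k$, the condition is $\alpha\ge1/4$.
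\end{itemize}
\end{corollary}

\begin{remark}
The two thresholds differ by a factor of two because of (\ref{eq:bpm}). The past coefficients of $h$ reach the error through one factor, $\gamma(J)$. The future coefficients reach it through two, $\gamma(J)\phi_j$. This also explains the square root in the next theorem.
\end{remark}

A \textit{frequency-selective filter} has frequency response $H(e^{i\omega})=I(\mu_1\le|\omega|<\mu_2)$ on $[-\pi,\pi]$, where $0\le\mu_1<\mu_2\le\pi$. Thus
\[
h_k=\frac{\sin\mu_2k-\sin\mu_1k}{\pi k},\qquad k\ne0.
\]
We call it \textit{nontrivial} if $(\mu_1,\mu_2)\ne(0,\pi)$.

\begin{theorem}[Frequency-selective filters]\label{thm:ideal}
Let $h$ be any nontrivial frequency-selective filter.
\begin{itemize}
\item[(i)] $D_n\to0$ for every process satisfying (SM$_\nu$) if and only if
\[
\liminf_{n\to\infty}\nu(n)/\sqrt{\log n}>0 .
\]
\item[(ii)] For $i\in\N$ put $\varepsilon_i=10^{-3^i}$ and $N_i=\lceil\exp(i\varepsilon_i^{-2})\rceil$. Consider the process with
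\[
\Phi(z)=1-\sum_{i\ge1}\varepsilon_i\big(z^{N_i}+z^{2N_i}\big),
\]
which does not depend on $h$. It satisfies $0.99<f<1.01$ and $\sum_{k\ge2}|\gamma(k)|(\log k)^\beta<\infty$ for all $\beta<1/2$, but $D_{N_i}\to\infty$.
\item[(iii)] If $\nu(j)=(1+j)^\alpha$ with $\alpha>0$, and $R>0$, then for all large $n$,
\[
\sup_{\wn{c}\le R}D_n\asymp n^{-\min(\alpha,1)},
\]
with constants that depend on $\alpha$, $R$ and $h$.
\item[(iv)] For every process that satisfies (SM$_0$) and is not white noise, $\limsup_n nD_n>0$ and $\limsup_n n\widetilde\sigma_n>0$.
\end{itemize}
\end{theorem}

\begin{remark}
For these filters, (\ref{eq:Y2}) gives convergence when $\alpha\ge1$ and the rate $1/n$ when $\alpha\ge2$. By Theorem \ref{thm:ideal}, any $\alpha>0$ gives convergence, $\alpha=1$ already gives the rate $1/n$, and further smoothness does not improve it.
\end{remark}

\section{Baxter's inequality with an $\ell_p$ tail}\label{sec:baxter}

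\subsection{The inequality and its reverse}

If $h$ is finitely supported and vanishes for $k<0$, then $\hat h_k=h_{k-1}$ for any purely nondeterministic process. Let $1<p\le\infty$ and $1/p+1/q=1$. We say that the process has property (B$_p$) if there is a constant $C$ such that, for all such $h$ and all $n$,
\begin{equation}\tag{B$_p$}
\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|\le C\|\hat h\|_{p,(n,\infty)} .
\end{equation}
Let $\HH=(\gamma(t+m-1))_{t,m\ge1}$. Let $\|\HH\|_{p\to1}$ be the supremum of $\|\HH x\|_1$ over finitely supported $x$ with $\|x\|_p\le1$.

We recall the Besov classes. Let $w_0$ be the indicator of $\{1\}$. For $j\ge1$, let $w_j$ vanish outside $(2^{j-1},2^{j+1})$, equal one at $2^j$, and be linear on $[2^{j-1},2^j]$ and on $[2^j,2^{j+1}]$. Then $\sum_jw_j(k)=1$ for $k\in\N$. Put
\[
a_j=\max_\omega\Big|\sum_{k\ge1}w_j(k)\gamma(k)e^{ik\omega}\Big| .
\]
We write $f\in B^s_{\infty,q}$ if $\{2^{js}a_j\}_{j\ge0}\in\ell_q$.

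\begin{theorem}\label{thm:Bp}
Let $\{X_t\}$ be purely nondeterministic.
\begin{itemize}
\item[(i)] For $1<p\le\infty$, (B$_p$) holds if and only if $\operatorname{ess\,inf}f>0$ and $\|\HH\|_{p\to1}<\infty$. In that case (SM$_0$) holds, and the inequality in (B$_p$) extends to all $h\in\ell_2$, possibly with a larger constant.
\item[(ii)] For $2<p\le\infty$, (B$_p$) holds if and only if $\operatorname{ess\,inf}f>0$ and $f\in B^{1/q}_{\infty,q}$.
\item[(iii)] Under (SM$_0$), $D_n\to0$ for every $h\in\ell_2$ if and only if (B$_2$) holds. For this, $f\in B^{1/2}_{\infty,2}$ is necessary. Each of the conditions $f\in B^{1/2}_{\infty,1}$ and
\begin{equation}\label{eq:solid}
\sum_{t\ge1}\Big(\sum_{k\ge t}|\gamma(k)|\Big)^2<\infty
\end{equation}
is sufficient. If $\gamma\ge0$, then (\ref{eq:solid}) is also necessary.
\end{itemize}
\end{theorem}

By (i), no long memory process has property (B$_p$) for any $p>1$.

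\begin{theorem}[Reverse Baxter's inequality]\label{thm:reverse}
Assume (SM$_0$), and suppose that $\gamma(t_0)\ne0$ for some $t_0\ge1$. For all $h\in\ell_2$ and $n\ge t_0$,
\begin{equation}\label{eq:reverse}
|\gamma(t_0)\hat h_{n+1}|\le\|\psi\|_1^2\big(\|\Delta_n\|_\infty+\|\Delta_{n+1}\|_\infty\big).
\end{equation}
If in addition $f\in B^1_{\infty,1}$, which holds under (SM$_1$), then
\[
\sup_{m\ge n}D_m\asymp\sup_{k>n}|\hat h_k|,\qquad n\ge t_0,
\]
with constants that depend only on the process.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:Bp}}

Suppose that $\operatorname{ess\,inf}f>0$ and $\|\HH\|_{p\to1}<\infty$. The first column of $\HH$ is summable, so (SM$_0$) holds. By (\ref{eq:error}), $b_n$ consists of the first $n$ entries of $\HH x$, where $x_m=\hat h_{n+m}$. Truncating $x$ and passing to the limit gives $\|b_n\|_1\le\|\HH\|_{p\to1}\|x\|_p$. Lemma \ref{lem:stab} then gives (B$_p$) for all $h\in\ell_2$.

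Conversely, assume (B$_p$). Fix a finitely supported $x$. For each $n$, take $h_{n+m-1}=x_m$ for $m\ge1$, and $h_k=0$ for $k<n$. Then $\|\Delta_n\|_1\le C\|x\|_p$. Since $\gamma$ is even, we may reverse time to obtain
\[
\sum_{t=1}^n\Delta_{n,t}X_{1-t}=P_{[1-n,0]}\sum_mx_mX_m\longrightarrow P_{(-\infty,0]}\sum_mx_mX_m .
\]
Expand both sides in the innovations. The power series $\Psi(z)\sum_t\Delta_{n,t}z^{t-1}$ converge coefficientwise to $\sum_mx_m\sum_{j\ge0}\psi_{j+m}z^j$. Hence $\sum_t\Delta_{n,t}z^{t-1}$ converges coefficientwise to
\[
A_x(z)=\sum_mx_mz^{-m}\Big\{1-\Phi(z)\sum_{j<m}\psi_jz^j\Big\}.
\]
By Fatou's lemma, the coefficients of $A_x$ have $\ell_1$-norm at most $C\|x\|_p$.

The choice $x=(1,0,0,\dots)$ shows that $\phi\in\ell_1$. Suppose that $\Phi(\zeta)=0$ for some $|\zeta|=1$. Then $A_x(\zeta)=\sum_mx_m\zeta^{-m}$. Taking for $x$ the real and the imaginary parts of $(\zeta,\dots,\zeta^N,0,\dots)$ gives $N\le2CN^{1/p}$ for all $N$, which is impossible. So $\Phi$ has no zero in the closed unit disk, and Wiener's lemma yields (SM$_0$). Finally, (\ref{eq:error}) gives $\|b_n\|_1\le C\|\psi\|_1^2\|x\|_p$. Letting $n\to\infty$ shows that $\|\HH\|_{p\to1}<\infty$. This proves (i).

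Part (ii) follows from (i) and Lemma \ref{lem:hankel}. For (iii), property (B$_2$) implies $D_n\to0$ because $\hat h\in\ell_2$. If $D_n\to0$ for every $h\in\ell_2$, then the linear maps $h\mapsto\Delta_n$ from $\ell_2$ to $\ell_1$ are uniformly bounded, by the Banach--Steinhaus theorem. When $h$ vanishes for $k<0$, the vector $\Delta_n$ depends only on $\{h_k\}_{k\ge n}$, so (B$_2$) holds. The remaining claims follow from Lemma \ref{lem:hankel}. \qed

\subsection{Proof of Theorem \ref{thm:reverse}}

By (\ref{eq:error}), $b_{n,t}-b_{n+1,t+1}=\gamma(t)\hat h_{n+1}$ for $1\le t\le n$. Take $t=t_0$ and use $\|b_n\|_\infty\le\|\psi\|_1^2\|\Delta_n\|_\infty$ to obtain (\ref{eq:reverse}). This gives the lower bound for $\sup_{m\ge n}D_m$. The upper bound is Theorem \ref{thm:Bp} with $p=\infty$. \qed

\section{Proof of the main results}\label{sec:proofs}

\subsection{Upper and lower bounds for the error equation}

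The vector $b_n$ involves no matrix inverse, so it is defined for complex $c$ as well. For complex $c$ with $\wn{c}<\infty$, define $\psi$ and $\phi$ by exponentiation and put $\gamma(J)=\sum_\ell\psi_\ell\psi_{\ell+J}$, without conjugation. Define $\hat h$ and $b_n^\pm$ by (\ref{eq:hhat}) and (\ref{eq:bpm}).

\begin{prop}\label{prop:upper}
Let $\lambda=\exp\wn{c}$ and $\tau_n=\sum_{j>n}\nu(j)|\phi_j|$, so that $\tau_n\le\lambda$. For $r\in\{1,2\}$,
\[
\|b_n^+\|_r\le\lambda^2M_{n,r}^+,\qquad
\|b_n^-\|_r\le\lambda^3\tau_nM_{n,r}^-,\qquad
\|\hat h\|_{2,(n,\infty)}\le S_n^++\lambda\tau_nS_n^- .
\]
Moreover, $b_n^\pm$ and $\{\hat h_k\}_{k>n}$ are holomorphic functions of $c$.
\end{prop}
\pf Since $\nu$ is nondecreasing, (\ref{eq:exp}) gives $\sum_{J\ge1}\nu(J)|\gamma(J)|\le\lambda^2$. The term of $b_n^+$ with a given $J$ is $\gamma(J)$ times the vector of the $h_k$ with $\max(n,J)\le k\le n+J-1$. This gives the first bound.

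In $b_n^-$, expand $g$ and fix $J$, $j$ and $\ell$. The resulting term is $\gamma(J)\phi_j\psi_\ell$ times the vector with entries $h_{-(j-n-J+t+\ell)}$, where $1\le t\le\min(n,J)$ and $j-n-J+t\ge1$. The indices, if there are any, form an interval $[-m,-m+L-1]$ of negative integers with $L\le\min(n,J)$ and $m\le j-n+\ell$. The norm of this vector is therefore at most
\[
\nu(L)\nu(n+m)M_{n,r}^-\le\nu(J)\nu(j)\nu(\ell)M_{n,r}^- .
\]
Summing over $J$, $j>n$ and $\ell$ gives the second bound.

In (\ref{eq:hhat}) with $k>n$, the term with given $j$ and $\ell$ involves only indices in $[-(j-n+\ell),-1]$. Its $\ell_2$-norm is at most $|\phi_j\psi_\ell|\nu(j)\nu(\ell)S_n^-$, which gives the third bound.

These estimates show that all three objects are sums of bounded multilinear functions of $\psi$ and $\phi$, which depend holomorphically on $c$. \qed

The next proposition shows that the upper bounds are attained, up to a constant, in every ball. The idea is to use analyticity to move from the given ball to white noise, where the Taylor coefficients can be computed.

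\begin{prop}\label{prop:lower}
For each $c^0\in\Cn$ and $\delta>0$ there is $\kappa>0$ such that
\[
\sup\{E_n: c\in\Cn,\ \wn{c-c^0}\le\delta\}\ge\kappa Q_n,\qquad h\in\ell_2,\quad n\in\N .
\]
\end{prop}
\pf By (\ref{eq:error}) and (\ref{eq:mspe}),
\[
D_n\ge\lambda^{-2}\|b_n\|_1,\qquad\widetilde\sigma_n\ge\lambda^{-3}\|b_n\|_2,\qquad\sigma_n\ge\lambda^{-1}\|\hat h\|_{2,(n,\infty)}.
\]
As $\lambda$ is bounded on the ball, it suffices to bound the suprema of the three norms on the right from below.

We begin with $\|b_n\|_r$. Write $M=M_{n,r}$ and $M^\pm=M^\pm_{n,r}$, and let $\eta M$ be the supremum of $\|b_n\|_r$ over the ball. We may assume that $M>0$ and $\eta\le1$. For $u,v\in\Cn$ of norm at most one, let $G(z_0,z_1,z_2)$ be the value of $b_n$ at
\[
c=z_0c^0+z_1u+z_2v.
\]
By Proposition \ref{prop:upper}, $\|G\|_r\le KM$ when all $|z_i|<2$, where $K=\exp(8\wn{c^0}+16)$. Put $\epsilon=\min\{1,\delta/(\wn{c^0}+2)\}$. On $[1-\epsilon,1]\times[0,\epsilon]^2$, the sequence $c$ lies in the ball, so $\|G\|_r\le\eta M$ there. By Lemma \ref{lem:two}, $\|G\|_r\le K\eta^\vartheta M$ when all $|z_i|\le1$, where $\vartheta>0$ depends only on $\epsilon$. Cauchy's inequalities now show that
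\begin{equation}\label{eq:taylor}
\text{every Taylor coefficient of } G(0,z_1,z_2)\text{ has norm at most }K\eta^\vartheta M .
\end{equation}

Near $c=0$, for $j\ge1$, each of $\gamma(j)$, $\phi_j$ and $\psi_j$ equals $c_j$ up to terms of second order. In particular, $b_n^-$ has no constant or linear term. Let $e_J$ be the $J$th unit sequence and take $u=e_J/\nu(J)$. By (\ref{eq:bpm}), the coefficient of $z_1$ has norm $\|h\|_{r,[\max(n,J),n+J-1]}/\nu(J)$. Taking the supremum over $J$ in (\ref{eq:taylor}) gives
\begin{equation}\label{eq:Mplus}
M^+\le K\eta^\vartheta M .
\end{equation}

Next let $1\le L\le n$ and $m\ge L$, and take $u=e_L/\nu(L)$ and $v=e_{n+m}/\nu(n+m)$. For $j>n$, the linear part of $\phi_j$ is $z_2v_j$. Hence only $J=L$, $j=n+m$ and $\ell=0$ contribute to the coefficient of $z_1z_2$ in $b_n^-$. This coefficient has entries
\[
\frac{h_{-(m-L+t)}}{\nu(L)\nu(n+m)},\qquad1\le t\le L,
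\]
and zeros elsewhere. The coefficient of $z_1z_2$ in $b_n^+$ has norm at most $KM^+$, by Proposition \ref{prop:upper} and Cauchy's inequalities. Taking the supremum over $L$ and $m$ in (\ref{eq:taylor}) gives $M^-\le K\eta^\vartheta M+KM^+$. Together with (\ref{eq:Mplus}), this yields $M\le3K^2\eta^\vartheta M$. Thus $\eta\ge(3K^2)^{-1/\vartheta}$, which does not depend on $h$ or $n$.

For $\|\hat h\|_{2,(n,\infty)}$, repeat the argument with $G=\{\hat h_k\}_{k>n}$ and with $S_n$ in place of $M$. The constant Taylor coefficient has norm $S_n^+$. For $u=e_{n+m}/\nu(n+m)$, the coefficient of $z_1$ has norm $\|h\|_{2,[-m,-1]}/\nu(n+m)$. So (\ref{eq:taylor}) gives $S_n\le2K\eta^\vartheta S_n$, and $\eta$ is again bounded from below. \qed

\subsection{Proof of Theorem \ref{thm:worst}}

The lower bounds are Proposition \ref{prop:lower} with $c^0=0$ and $\delta=R$. For the upper bounds, by Propositions \ref{prop:eq} and \ref{prop:upper}, it suffices to bound $T_n^{-1}$ on $\ell_1$ and $\ell_2$, uniformly over the ball and over $n$. By (\ref{eq:exp}),
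\[
\|\psi\|_1\sum_{j>n}|\phi_j|\le e^R\min\{e^R-1,\ e^R/\nu(n)\}.
\]
The right-hand side is below $1/2$ for all $n$ if $R\le1/4$. If $\nu$ is unbounded, it is below $1/2$ for all $n$ beyond an integer that depends only on $\nu$ and $R$. The two bounds for $T_n^{-1}$ in Lemma \ref{lem:stab} therefore cover all $n$. \qed

\subsection{Proof of Theorem \ref{thm:single}}

Part (i) follows from Propositions \ref{prop:eq} and \ref{prop:upper} and Lemma \ref{lem:stab}.

For (ii), each $E_n$ is continuous in $c$, since $T_n$, $b_n$ and $\hat h$ are. So the sets $\{c:E_n\le N\rho_n\text{ for all }n\}$, $N\in\N$, are closed. By Proposition \ref{prop:lower}, none of them contains a ball. Baire's theorem gives the claim.

In (iii), necessity is (ii) with $\rho_n=1$. Suppose that $\sup_nM_{n,1}<\infty$. Then $\|b_n^-\|_1\to0$, because $\tau_n\to0$. Also,
\[
\|b_n^+\|_1\le\sum_{J\ge1}|\gamma(J)|\,\|h\|_{1,[\max(n,J),n+J-1]} .
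\]
Each term tends to zero because $h_k\to0$, and is at most $\nu(J)|\gamma(J)|\sup_nM_{n,1}$. By dominated convergence and Lemma \ref{lem:stab}, $D_n\to0$. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

The Cauchy--Schwarz inequality on each window gives
\[
M_{n,1}^+\le n^\theta\|h\|_{2,[n,\infty)},\qquad M_{n,1}^-\le n^{\theta-\alpha}\|h\|_2 .
\]
Also, $M_{n,2}^-$ and $S_n^-$ are at most $n^{-\alpha}\|h\|_2$, and $M_{n,r}^+\le\sup_{k\ge n}|h_k|$ when $\alpha\ge1/r$. So (i) follows from Theorem \ref{thm:single}(i).

If $h_{-m}\ne0$, each $Q_n^-$ is at least $|h_{-m}|/\{\nu(1)\nu(n+m)\}$. Part (ii) follows by intersecting the three dense $G_\delta$ sets from Theorem \ref{thm:single}(ii).

Sufficiency in (iii) follows from (i). For necessity, let $1/2<\beta<1$. If $h_k=(1+|k|)^{-\beta}$ for all $k$, the choice $J=n$ shows that $M_{n,1}^+$ is at least a constant times $n^{1-\beta-\alpha}$. If $h_k=|k|^{-\beta}$ for $k<0$ and $h_k=0$ otherwise, the choice $L=m=n$ shows that $M_{n,1}^-$ is at least a constant times $n^{1-\beta-2\alpha}$. For $\beta$ close to $1/2$, these are unbounded when $\alpha<1/2$ and $\alpha<1/4$, respectively. Now apply Theorem \ref{thm:single}(iii). \qed

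\subsection{Proof of Theorem \ref{thm:ideal}}

Put $u_k=\sin\mu_2k-\sin\mu_1k$. Expanding the square in cosines shows that $\sum_{k\in I}u_k^2\ge|I|/2-O(1)$, uniformly over intervals $I$. Here we use that at least one cut-off lies in $(0,\pi)$. Since $|u_k|\ge u_k^2/2$, summation by parts gives the last of the following bounds:
\begin{equation}\label{eq:hideal}
|h_k|\le\frac1{|k|},\qquad
\sum_{k\in I}|u_k|\ge\frac{|I|}4-O(1),\qquad
\sum_{k=1}^n|h_{-k}|\ge\frac{\log n}{4\pi}-O(1).
\end{equation}
It follows that
\begin{equation}\label{eq:Mideal}
M_{n,1}^+\le\sup_{J\ge1}\frac{\min(n,J)}{n\,\nu(J)}\le1,\qquad
\frac{(4\pi)^{-1}\log n-O(1)}{\nu(n)\nu(2n)}\le M_{n,1}^-\le\sup_{L\le n}\frac{1+\log L}{\nu(L)\nu(n)} .
\end{equation}

\noindent\textit{Proof of (i).}
If $\liminf\nu(n)^2/\log n>0$, the last supremum is at most $\sup_L(1+\log L)/\nu(L)^2<\infty$. Conversely, if $M^-_{n,1}$ is bounded, then $\log n=O(\nu(2n)^2)$. As $\nu$ is nondecreasing, this gives $\liminf\nu(n)^2/\log n>0$. Theorem \ref{thm:single}(iii) completes the proof.

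\medskip
\noindent\textit{Proof of (ii).}
Let $\eta=\sum_{j\ge1}\phi_j$, so that $\eta<0.0021$. This gives the bounds on $f$. For $0\le\beta<1/2$,
\[
\sum_{j\ge1}\phi_j\{\log(e+j)\}^\beta\le C\sum_ii^\beta\varepsilon_i^{1-2\beta}<\infty .
\]
Wiener's lemma for this weight gives the same summability for $\psi$, and hence for $\gamma$. All $\psi_j$ and $\gamma(j)$ are nonnegative, and $\|\psi\|_1=(1-\eta)^{-1}<1.003$.

Let $i$ be large, and write $n=N_i$ and $\varepsilon=\varepsilon_i$. By (\ref{eq:hideal}), $|g_t|\le1.003/t$ for $t\ge1$. So $g$ has $\ell_1$-norm at most $1.01\log n$ on any interval of length at most $n$. On the other hand,
\begin{equation}\label{eq:g}
\sum_{t=1}^n|g_t|\ge\sum_{t=1}^n|h_{-t}|-0.003(1+\log n)\ge0.07\log n .
\end{equation}

We next locate the mass of $\gamma$ beyond lag $n/2$. Let $\psi^0$ and $\gamma^0$ belong to the process obtained by keeping only the first $i-1$ terms of the sum in $\Phi$. Then $0\le\gamma^0\le\gamma$. Put $\xi=2\sum_{i'\ge i}\varepsilon_{i'}=(2+o(1))\varepsilon$. Comparing the two spectral densities at frequency zero gives
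\[
\sum_{J\ge1}\{\gamma(J)-\gamma^0(J)\}\le\tfrac12\{(1-\eta)^{-2}-(1-\eta+\xi)^{-2}\}\le\xi(1-\eta)^{-3}.
\]
The retained AR polynomial has degree $2N_{i-1}$. The geometric series for its reciprocal gives
\[
\sum_{J\ge n/2}\gamma^0(J)\le\|\psi^0\|_1\sum_{j\ge n/2}\psi_j^0\le C\eta^{n/(4N_{i-1})}=o(\varepsilon),
\]
because $N_i/N_{i-1}\ge\frac12\exp(\varepsilon^{-2})$. Hence $\sum_{J\ge n/2}\gamma(J)\le2.02\varepsilon$. Since $\gamma(J)\ge\psi_J\ge\phi_J$, both $\gamma(n)$ and $\gamma(2n)$ are at least $\varepsilon$. Therefore
\begin{equation}\label{eq:mass}
\sum_{n/2\le J<2n,\ J\ne n}\gamma(J)\le0.02\,\varepsilon .
\end{equation}

We now estimate the $\ell_1$-norms of the terms of $b_n^-$ in (\ref{eq:bpm}). The smallest $j>n$ with $\phi_j\ne0$ is $j=2n$, and the terms with this $j$ are $\varepsilon\gamma(J)g_{n-J+t}$.
\begin{itemize}
\item The term $j=2n$, $J=n$ has norm at least $0.07\,\varepsilon^2\log n$, by (\ref{eq:g}).
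\item The terms $j=2n$, $J\ge2n$ vanish, since $n-J+t\le0$.
\item The terms $j=2n$, $n/2\le J<2n$, $J\ne n$ contribute at most $0.03\,\varepsilon^2\log n$, by (\ref{eq:mass}).
\item The terms $j=2n$, $J<n/2$ involve only indices of $g$ above $n/2$, and contribute $O(\varepsilon)$.
\item The terms $j>2n$ contribute $O(\varepsilon_{i+1}\log n)=O(\varepsilon^3\log n)$.
\end{itemize}
Also, $\|b_n^+\|_1=O(1)$ by Proposition \ref{prop:upper} and (\ref{eq:Mideal}) with $\nu\equiv1$. Thus
\[
\|\psi\|_1^2D_n\ge\|b_n\|_1\ge0.03\,\varepsilon^2\log n-O(1)\ge0.03\,i-O(1).
\]

\noindent\textit{Proof of (iii).}
By (\ref{eq:Mideal}), $M_{n,1}^+\le n^{-\min(\alpha,1)}$ and $M_{n,1}^-=O(n^{-\alpha})$. Some $h_{-m}$ is nonzero, so $M_{n,1}^-$ is at least a constant times $n^{-\alpha}$. A fixed, sufficiently large $J$ and the second bound in (\ref{eq:hideal}) show that $M_{n,1}^+$ is at least a constant times $1/n$ for $n\ge J$. Now apply Theorem \ref{thm:worst}.

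\medskip
\noindent\textit{Proof of (iv).}
We use the argument behind Luk\'acs's theorem on conjugate series at a jump \citep[Chapter II]{Z59}. Let $\mu\in(0,\pi)$ be a cut-off, and put $\widehat H(z)=\sum_{k\ge1}\hat h_kz^{k-1}$. Projecting $Y_n$ on the innovations up to time $n$ gives
\[
\Psi(z)\widehat H(z)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\Psi(e^{i\omega})H(e^{i\omega})}{1-ze^{-i\omega}}\,d\omega,\qquad|z|<1 .
\]
Let $z=se^{i\mu}$ with $s\uparrow1$, and put $\Lambda=\log\{1/(1-s)\}$. The kernel has $L_1$-norm $O(\Lambda)$ and stays bounded away from $\omega=\mu$. Since $\Psi$ is continuous, replacing $\Psi(e^{i\omega})$ by $\Psi(e^{i\mu})$ changes the integral by $o(\Lambda)$. Since $\Psi(e^{i\mu})\ne0$, we obtain
\[
|\widehat H(se^{i\mu})|=(1+o(1))\Big|\sum_{k\ge0}h_ks^ke^{ik\mu}\Big|+o(\Lambda)=\frac{\Lambda}{2\pi}+o(\Lambda).
\]
In the last step, only the component $e^{-ik\mu}$ of $u_k$ gives an unbounded contribution. Therefore $\limsup_kk|\hat h_k|\ge1/(2\pi)$. By (\ref{eq:reverse}), $\limsup_nn\|\Delta_n\|_\infty>0$. Both claims follow, since $\|\Delta_n\|_\infty\le D_n$ and $\|\Delta_n\|_\infty\le\|\phi\|_1\widetilde\sigma_n$. \qed

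\section{Vector processes}\label{sec:multi}

\citet[Section 6]{Y24} expected the univariate bounds to carry over to vector processes. Under short memory, our $L_1$ criterion does so.

Fix the dimension, and let $\|\cdot\|$ be the spectral norm. Let (SM$'_\nu$) denote the following condition: the process is purely nondeterministic, its innovation covariance is nonsingular, and its forward MA and AR matrices satisfy $\sum_j\nu(j)(\|\Psi_j\|+\|\Phi_j\|)<\infty$. For matrix coefficients $\{H_k\}$ with $\sum_k\|H_k\|^2<\infty$, put $D_n=\sum_{k=1}^n\|\widehat H_k-\widehat H_{k,n}\|$, and define $M^\pm_{n,1}$ using $h_k=\|H_k\|$.

\begin{prop}
Under (SM$'_\nu$), $D_n=O(M_{n,1}^+)+o(M_{n,1}^-)$. For $\rho_n>0$, the bound $D_n=O(\rho_n)$ holds for all such processes if and only if $M_{n,1}=O(\rho_n)$. Moreover, $D_n\to0$ for all such processes if and only if $\sup_nM_{n,1}<\infty$.
\end{prop}
\pf Let $\Gamma(k)=\mathrm{cov}(X_k,X_0)$. The proof of Proposition \ref{prop:eq} gives
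\begin{gather*}
\widehat H_k=H_{k-1}+\sum_{j\ge k}\sum_{\ell\ge0}H_{-(j-k+1+\ell)}\Psi_\ell\Phi_j,\\
\sum_{s=1}^n\Delta_{n,s}\Gamma(s-t)=\sum_{J\ge t}\widehat H_{n+J+1-t}\Gamma(-J),\qquad1\le t\le n.
\end{gather*}
For a positive definite matrix symbol with summable Fourier coefficients, the inverses of the finite block Toeplitz sections are uniformly bounded on $\ell_1$ \citep[Chapter VIII]{GF74}. The bounds on $b_n^\pm$ in Proposition \ref{prop:upper}, and the dominated convergence argument for Theorem \ref{thm:single}(iii), use only the triangle inequality. They give the upper bound and both sufficiency claims.

If $M_{n,1}/\rho_n$ is unbounded, then it is unbounded for one scalar entry of $\{H_k\}$. Take a process for this entry from Theorem \ref{thm:single}(ii), and let the components of $X_t$ be uncorrelated copies of it. The optimal filters then act entrywise, so $D_n/\rho_n$ is unbounded. This gives both necessity claims. \qed

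\appendix
\section{Technical lemmas}\label{app}

The first lemma is a quantitative form of the stability theorem of \citet{B63}, proved by the method of \citet{GF74}. The second is used for the lower bounds, and the third for Theorem \ref{thm:Bp}.

\begin{lemma}\label{lem:stab}
Assume (SM$_0$). On $\ell_r$, $1\le r\le\infty$, we have $\|T_n\|\le\|\psi\|_1^2$. For $r\in\{1,2\}$, we have $\|T_n^{-1}\|\le\sqrt n\,\|\phi\|_1^2$, and
\[
\|T_n^{-1}\|\le\|\phi\|_1^2+2\|\phi\|_1^4\|\psi\|_1^2\quad\text{if}\quad\|\psi\|_1\sum_{j>n}|\phi_j|\le\tfrac12 .
\]
In particular, $\sup_n\|T_n^{-1}\|<\infty$.
\end{lemma}
\pf The first bound follows from $\sum_{k\in\Z}|\gamma(k)|\le\|\psi\|_1^2$, and the second from $f\ge\|\phi\|_1^{-2}$.

Let $A$ and $B=A^{-1}$ be the lower triangular Toeplitz operators on $\ell_r(\N)$ with symbols $\Psi$ and $\Phi$. The operator $(\gamma(s-t))_{s,t\ge1}$ equals $A^\top A$, so its inverse is $U=BB^\top$. Split $U$ into blocks according to $[1,n]$ and $(n,\infty)$. After a shift of indices, a comparison of entries gives
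\[
U_{22}=B^\top B-W^2,\qquad W=(\phi_{n+s+t-1})_{s,t\ge1}.
\]
Here $\|W\|\le\sum_{j>n}|\phi_j|$ and $\|(B^\top B)^{-1}\|=\|AA^\top\|\le\|\psi\|_1^2$. Under the stated condition, the Neumann series gives $\|U_{22}^{-1}\|\le2\|\psi\|_1^2$. The Schur complement formula $T_n^{-1}=U_{11}-U_{12}U_{22}^{-1}U_{21}$ completes the proof. \qed

\begin{lemma}\label{lem:two}
Let $I_0,I_1,I_2\subset[-1,1]$ be compact real intervals of positive length. There is $\vartheta>0$ with the following property. Let $G$ be holomorphic on $\{\max_i|z_i|<2\}$ with values in a complex Banach space. If $\|G\|\le1$ on this set and $\|G\|\le\eta\le1$ on $I_0\times I_1\times I_2$, then $\|G\|\le\eta^\vartheta$ on $\{\max_i|z_i|\le1\}$.
\end{lemma}
\pf For a scalar function of one variable and an interval $I$, the two-constants theorem \citep[Section 4.3]{Ra95} gives $|G(z)|\le\eta^{w(z)}$. Here $w$ is harmonic on $\{|z|<2\}\setminus I$, with boundary values one on $I$ and zero on $|z|=2$. The function $w$ is continuous and positive on $|z|\le1$, so it has a positive minimum there. Apply this in each variable in turn, after composing $G$ with a linear functional of norm one. \qed

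\begin{lemma}\label{lem:hankel}
Let $1<p\le\infty$ and $1/p+1/q=1$.
\begin{itemize}
\item[(i)] If $\|\HH\|_{p\to1}<\infty$, then $f\in B^{1/q}_{\infty,q}$.
\item[(ii)] If $p>2$, the converse holds.
\item[(iii)] If $f\in B^{1/2}_{\infty,1}$ or (\ref{eq:solid}) holds, then $\|\HH\|_{2\to1}<\infty$. If $\gamma\ge0$, then $\|\HH\|_{2\to1}<\infty$ implies (\ref{eq:solid}).
\end{itemize}
\end{lemma}
For $p=\infty$, parts (i) and (ii) are Theorem 5.2 of \citet{P82}; see also \citet{P07}. We give a proof that covers the other exponents.

\medskip
\pf (i) For finitely supported complex sequences, $|y^\top\HH x|\le\Lambda\|y\|_\infty\|x\|_p$, where $\Lambda=4\|\HH\|_{p\to1}$. Let $\{I_j\}$ be finitely many disjoint intervals, and put
\[
\beta_j=\max_\omega\Big|\sum_{t,m\in I_j}\gamma(t+m-1)e^{i(t+m-1)\omega}\Big|,
\]
with the maximum attained at $\omega_j$. Take $s_j\ge0$ with $\|s\|_p\le1$, and independent symmetric random signs $\chi_j$. On $I_j$, put
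\[
y_t=\chi_je^{it\omega_j},\qquad x_m=\chi_j\zeta_js_j|I_j|^{-1/p}e^{i(m-1)\omega_j},
\]
where $|\zeta_j|=1$ is chosen to make the $j$th diagonal block contribute a nonnegative amount. Put $x=y=0$ elsewhere. Averaging over the signs removes the off-diagonal blocks and gives $\sum_js_j|I_j|^{-1/p}\beta_j\le\Lambda$. By duality,
\begin{equation}\label{eq:blocks}
\big\|\{|I_j|^{-1/p}\beta_j\}_j\big\|_q\le\Lambda .
\end{equation}

For $I=(a,a+L]$, the number of pairs $t,m\in I$ with $t+m-1=k$ is $(L-|k-2a-L|)_+$. For $j\ge2$ and $L=2^{j-1}$,
\[
Lw_j(k)=(L-|k-2L|)_++\tfrac12(L-|k-3L|)_+ .
\]
So $La_j\le\beta_j'+\beta_j''$, where $\beta_j'$ and $\beta_j''$ belong to $I_j'=(L/2,3L/2]$ and $I_j''=(L,2L]$. The $I_j''$ are disjoint, and so are the $I_j'$ with $j$ of a given parity. Three applications of (\ref{eq:blocks}) give $\|\{2^{(j-1)/q}a_j\}_{j\ge2}\|_q\le3\Lambda$.

(ii) By symmetry and duality, $\|\HH\|_{p\to1}$ is the supremum of $\|\HH y\|_q$ over finitely supported $y$ with $\|y\|_\infty\le1$. Write $\HH=\sum_j\HH_j$, where $\HH_j$ is built from $w_j(k)\gamma(k)$. The matrix $\HH_j$ has norm at most $a_j$ on $\ell_2$, and its entries vanish unless $t,m<2^{j+1}$. Hence $\|\HH_jy\|_2\le2^{(j+1)/2}a_j$. For $q<2$, H\"older's inequality gives
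\[
\|\HH y\|_{q,[2^i,2^{i+1})}\le\sqrt2\sum_{j\ge i}2^{-(j-i)(1/q-1/2)}\,2^{j/q}a_j,\qquad i\ge0 .
\]
By Young's inequality for convolutions, the right-hand side has finite $\ell_q$-norm in $i$.

(iii) With $y$ as in (ii), we have $\|\HH y\|_2\le\sum_j2^{(j+1)/2}a_j$ and $|(\HH y)_t|\le\sum_{k\ge t}|\gamma(k)|$. These give the two sufficient conditions. If $\gamma\ge0$, take for $y$ the indicator of $[1,N]$ and let $N\to\infty$. \qed

\end{document}
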